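# How Wide Is a Nonparametric Neural Network? Sharp Bounds for Any Amount of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Philipp and Carbonell (2017) showed that training a depth-$L$ network over all possible widths has a finite solution, provided the dataset is finite and the fan-in or fan-out of each unit carries an $\ell_p$ penalty of strength $\lambda$. We extend this to every data distribution with square-integrable inputs and determine how large the solution can be. With Lipschitz nonlinearities, every local minimum no worse than the zero network has $O(\lambda^{-pL})$ active units per layer. With ReLU, every global minimum has $O(\lambda^{-2pL/(p+2)})$. Neither bound involves the number of datapoints, and both exponents are optimal. For finite datasets, we also remove all differentiability assumptions and find the growth rate of the nonlinearity at zero at which existence breaks down.

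## 1 Introduction

If the widths of a network are optimized along with its weights, the objective may keep decreasing as the network grows. One would like a regularizer that prevents this and whose strength controls the size of the solution. Philipp and Carbonell (2017) proved that their *fan-in* and *fan-out* regularizers meet the first requirement: the infimum over all widths is attained.

Their result has two limitations. (A) It applies to finite datasets, and its constants are maxima over the datapoints. (B) It says little about size. Its proof bounds each width $d_l$ by a number $D_l$ computed from the later layers. For differentiable nonlinearities the recursion has the form $D_l=(CD_{l+1})^p$. For ReLU it has the form $D_l=(CD_{l+1}2^{D_{l+1}+\dots+D_L})^p$, a tower of exponentials whose height grows with the depth.

Later representer theorems give much smaller widths for other regularizers. With ReLU, weight decay and $N$ datapoints, about $N^2$ units per layer suffice (Jacot et al., 2022; Shenouda et al., 2024; Ongie and Parhi, 2026). These bounds diverge with $N$. For infinite data, Pieper and Petrosyan (2020) proved that a nonconvex penalty forces finite width in networks with one hidden layer. We give bounds that hold at any depth and for any amount of data, together with matching examples. For ReLU and the $\ell_2$ fan-in penalty, the worst-case width of a global minimum is $\Theta(\lambda^{-L})$.

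Section 2 states the upper bounds and existence results, and section 3 explains the method. Section 4 states the lower bounds. Sections 5 and 6 discuss related work and open questions. All proofs are in section 7.

## 2 The size of nonparametric networks

Fix $L\ge2$, $1\le p<\infty$ and $\lambda>0$. A network maps a row vector $x_0=x\in\mathbb R^{d_0}$ to $f(x)=x_L$, where
$$z_l=x_{l-1}W_l,\qquad x_l=\sigma_l(z_l),\qquad W_l\in\mathbb R^{d_{l-1}\times d_l},$$
and $\sigma_l$ acts elementwise. Unit $i$ of hidden layer $l$ has column $i$ of $W_l$ as its *fan-in* and row $i$ of $W_{l+1}$ as its *fan-out*.

Let $A_l$ be the sum of the $p$-norms of the columns of $W_l$ for the fan-in regularizer, and of its rows for the fan-out regularizer. The two coincide when $p=1$. Given a distribution of pairs $(x,y)$, we minimize
$$E=R(f)+\Omega,\qquad R(f)=\mathbb E\,e(f(x),y),\qquad \Omega=\lambda\sum_{l=1}^LA_l$$
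over all widths $d_1,\dots,d_{L-1}$ and all weights. Throughout, the error function $e$ is real-valued, non-negative, measurable, and lower semicontinuous in its first argument. A finite dataset is identified with the uniform distribution on it.

We use the terminology of Philipp and Carbonell. A *local minimum* is local in the weights, at fixed widths. A nonlinearity is *self-similar* if $\sigma(cs)=c\sigma(s)$ for all $c\ge0$. A network is *proper* if no hidden unit has a zero fan-in or fan-out. We allow empty hidden layers, so the zero network $f_0$ has a proper representative.

Put $r=\max(p,2)$ and $\|h\|=(\mathbb E\|h(x)\|_r^2)^{1/2}$. Our main theorem uses three conditions with positive constants $\kappa,M,B,G$.

- **(C1)** Every $\sigma_l$ is $\kappa$-Lipschitz, and $\sigma_l(0)=0$ for $l<L$.
- **(C2)** For the fan-in regularizer, $\mathbb E(xw)^2\le M^2\|w\|_p^2$ for all column vectors $w$. For the fan-out regularizer, $\mathbb E\,x(i)^2\le M^2$ for all $i$.
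- **(C3)** $R(f_0)\le B$. Moreover, $R(f+h)\le R(f)+G\|h\|$ whenever $R(f)\le B$ and $G\|h\|\le B$.

Every square-integrable input satisfies (C2) for some $M$. The second part of (C3) holds for every Lipschitz error function, including softmax cross-entropy with $G=2$. It holds for the scalar squared error with $G=3\sqrt B$, since $\sqrt{R(f+h)}\le\sqrt{R(f)}+\|h\|$.

The constants enter only through
$$K=\frac{GM\kappa^L}{\lambda}\left(\frac{B}{(L-1)\lambda}\right)^{L-1},$$
which is proportional to $\lambda^{-L}$.

**Theorem 1.** *Assume (C1)–(C3), with either regularizer and any data distribution.*

*(a) $E$ attains a global minimum at finite widths.*

*(b) Every proper local minimum with $E\le B$ has $d_l\le K^p$ in every hidden layer.*

*(c) If the nonlinearity of hidden layer $l$ is self-similar, every proper global minimum has*
$$d_l\le\frac{p+2}{2}\,\big(2p^{3/2}K\big)^{2p/(p+2)}.$$

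For $p=2$, part (c) gives $d_l\le12K$. For the ordinary $\ell_1$ penalty on all weights, it gives $d_l\le3K^{2/3}$.

On a finite dataset, existence needs much less than (C1) and (C3).

**Theorem 2.** *Let the dataset be finite and all $\sigma_l$ continuous.*

*(a) With the fan-in regularizer and $p>1$, $E$ attains a global minimum if $\sigma_l(s)=o(|s|^{1-1/p})$ as $s\to0$ for all $l<L$.*

*(b) For every $p>1$ and $L\ge2$, statement (a) becomes false if $o$ is replaced by $O$.*

*(c) With the fan-out regularizer, and hence also when $p=1$, $E$ always attains a global minimum.*

This contains the theorem of Philipp and Carbonell. They require $\sigma_l(s)=O(|s|)$, locally bounded one-sided derivatives of $\sigma_l$, and a differentiable error function whose gradient is bounded on sublevel sets. Part (c) is a standard Carathéodory argument, included to cover both regularizers.

## 3 Removing units

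We prove theorem 1 by modifying a layer and comparing the penalty saved with the change in output.

The first modification shrinks a single unit. At a local minimum this cannot help, so each unit must account for at least a fraction $K^{-p}$ of the penalty on an adjacent weight matrix. These fractions sum to one. The width of the neighboring layer never appears, so no recursion is needed.

The second modification acts on many units at once. Each unit in a chosen set is either deleted or has its contribution doubled, according to a fair coin. With a self-similar nonlinearity, doubling a contribution multiplies its cost by only $2^{p/(p+1)}<2$. The expected savings therefore add up, while the changes in output partly cancel. This modification is not local, and section 4 shows that its conclusion fails for local minima.

## 4 Worst-case examples

In this section, a *ReLU network* has ReLU in every hidden layer and a linear output.

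**Theorem 3.** *Fix $p$ and $L$. There is $c>0$ such that, for every sufficiently small $\lambda$, each of the following occurs on some finite dataset satisfying (C1)–(C3) with $\kappa=M=B=1$ and $G=3$.*

*(a) For ReLU networks with the fan-in regularizer, scalar output and squared error, every global minimum has $d_1\ge c\lambda^{-2pL/(p+2)}$.*

*(b) For ReLU networks with the fan-out regularizer and a quadratic error function, every global minimum has $d_{L-1}\ge c\lambda^{-2pL/(p+2)}/\log^{2L+4}(1/\lambda)$.*

*(c) For ReLU networks with the fan-in regularizer and absolute error, some proper local minimum with $E\le1$ has $d_1\ge c\lambda^{-pL}$.*

*(d) For $p>1$, the fan-in regularizer, squared error and a suitable $\sigma_1$ depending on $\lambda$, every global minimum has $d_1\ge c\lambda^{-pL}$.*

By (a) and (b), theorem 1(c) is optimal up to a constant for the fan-in regularizer, and up to logarithms for the fan-out regularizer. By (c), theorem 1(b) is optimal up to a constant for the fan-in regularizer. Parts (c) and (d) also show that neither global optimality nor self-similarity can be dropped from theorem 1(c).

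These are worst-case statements. In (a)–(c) the dataset and its dimension depend on $\lambda$.

## 5 Further background

Most width bounds come from counting linear constraints, one group per datapoint. This gives $N$ units for shallow networks with scalar output (Bach, 2017). Deep versions include those cited in section 1, as well as Parhi and Nowak (2022), Bartolucci et al. (2024), and Nakhleh and Nowak (2026). The last of these treats general nonlinearities and obtains widths $N^{L-l}$. These results concern other penalties and assert that *some* minimizer is small. They remain useful when $N$ is small and $\lambda\to0$, a regime in which our bounds diverge.

Several of our ingredients are known. Philipp and Carbonell already propagate norm bounds through the layers and show that every surviving unit must have a minimum influence. Chen et al. (2010) use a related lower bound to count the nonzero coefficients in nonconvex sparse regression. Rescaling of ReLU units under group norms is studied by Neyshabur et al. (2015). That rescaling can turn a convex weight penalty into a concave one is noted by Pieper and Petrosyan (2020) and Tibshirani (2021).

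Random sparsification goes back to Maurey (Pisier, 1981) and was applied to networks by Barron (1993). Halving by random signs appears in Talagrand (1990). Those arguments produce small approximants. Here, concavity turns the same idea into a bound on every exact minimizer.

## 6 Conclusion

Fan-in and fan-out penalties keep deep networks finite even with infinite data. For ReLU and the fan-in penalty, the worst-case width has order $\lambda^{-2pL/(p+2)}$ at global minima and $\lambda^{-pL}$ at local minima no worse than the zero network.

We have not determined the exponents when the input and output dimensions are held fixed. For the fan-out regularizer with $p>1$, we also leave open the logarithmic gap in theorem 3(b) and the sharpness of theorem 1(b).

## 7 Appendix

Throughout, $q$ is the conjugate exponent, so $1/q=1-1/p$. We put $\theta=p/(p+1)$.

### 7.1 Proof of theorem 1

Fix a proper network and a nonempty hidden layer $l$. Write $w_i$ for the fan-out of its unit $i$. The following definitions let us treat both regularizers together.

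- The *own fan* of a unit is the one penalized as a group: its fan-in under the fan-in regularizer, and its fan-out under the fan-out regularizer. The other is its *shared fan*.
- The shared fans make up one matrix, $W_{l+1}$ or $W_l$ respectively. Let $t_j$ be the $p$-norms of the penalized groups of this matrix, and let $A=\sum_jt_j$. Thus $A=A_{l+1}$ or $A=A_l$ respectively.
- For a vector $v$ that vanishes wherever $t_j=0$, put $|v|_t=\big(\sum_{j:t_j>0}t_j^{1-p}|v(j)|^p\big)^{1/p}$.
- Let $\alpha_i>0$ be the $p$-norm of the own fan of unit $i$, and $\beta_i>0$ the $|\cdot|_t$-norm of its shared fan.

Exchanging the order of summation gives the first relation below, and Hölder's inequality gives the second:
$$\sum_i\beta_i^p=A,\qquad \|v\|_1\le A^{1/q}|v|_t. \tag{1}$$

Define $\Lambda=M\kappa^LA^{1/q}\prod_{k\ne l,l+1}A_k$. Then $\Lambda A^{1/p}$ is $M\kappa^L$ times a product of $L-1$ of the numbers $A_k$. If $\Omega\le B$, their sum is at most $B/\lambda$, and the AM–GM inequality gives
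$$G\Lambda A^{1/p}\le\lambda K. \tag{2}$$

**Lemma 1.** *Multiply the own fan of each unit $i$ by $a_i\ge0$ and its shared fan by $b_i\ge0$. The new penalty $\Omega'$ satisfies*
$$\Omega'-\Omega\le\lambda\sum_i\Big[(a_i-1)\alpha_i+\frac{b_i^p-1}{p}\beta_i^p\Big].$$

*Proof.* The own fans contribute exactly the first term. Groups with $t_j=0$ remain zero. For the other groups, concavity of $s\mapsto s^{1/p}$ gives $t_j'-t_j\le t_j^{1-p}\big((t_j')^p-t_j^p\big)/p$. Summing over $j$ gives the second term. ∎

**Lemma 2.** *Let $S$ be a set of units in layer $l$. For $i\in S$, let $\delta_i$ be a function of $x$ with $|\delta_i|\le\eta\kappa|z_l(i)|$, and let the $\varepsilon_i$ be independent uniform signs. Let $h_\varepsilon$ be the change in output caused by adding $\Delta=\sum_{i\in S}\varepsilon_i\delta_iw_i$ to $z_{l+1}$. Then*
$$\mathbb E_\varepsilon\|h_\varepsilon\|^2\le p\,\eta^2\Lambda^2\sum_{i\in S}\alpha_i^2\beta_i^2.$$
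*If $S=\{i\}$, then $\|h_\varepsilon\|\le\eta\Lambda\alpha_i\beta_i$ for either sign.*

*Proof.* Put $P_-=M\kappa^lA_1\cdots A_{l-1}$ and $P_+=\kappa^{L-l}A_{l+2}\cdots A_L$, so that $\Lambda=P_-P_+A^{1/q}$.

*Claim.* There is a weighted $\ell_r$ norm $\|\cdot\|_*$ such that
$$\|h_\varepsilon(x)\|_r\le P_+\|\Delta(x)\|_*,\qquad \|\delta_i\|_{L^2}\|w_i\|_*\le\eta P_-A^{1/q}\alpha_i\beta_i. \tag{3}$$

*Fan-in regularizer.* For all $k$ and $j$,
$$\|z_k(j)\|_{L^2}\le M\kappa^{k-1}A_1\cdots A_{k-1}\|W_k(\cdot,j)\|_p.$$
The case $k=1$ is (C2). The inductive step follows from
$$\|z_{k+1}(j)\|_{L^2}\le\kappa\|W_{k+1}(\cdot,j)\|_\infty\sum_i\|z_k(i)\|_{L^2}.$$
Hence $\|\delta_i\|_{L^2}\le\eta P_-\alpha_i$.

For the later layers, Hölder's inequality gives $\|vW_k\|_1\le A_k\|v\|_q$. Therefore $\|h_\varepsilon(x)\|_r\le P_+\|\Delta(x)\|_q$ if $l+1<L$. If $l+1=L$, then $\|h_\varepsilon(x)\|_r\le P_+\|\Delta(x)\|_r$ directly.

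If $p\le2$, then $q\ge r=2$, and we take $\|v\|_*=\|v\|_2$. If $p>2$, we take $\|v\|_*=A^{1/q}|v|_t$, which dominates $\|v\|_1$ by (1). In both cases the first part of (3) holds. Also $\|w_i\|_*\le A^{1/q}\beta_i$, using (1) when $p\le2$. This gives the second part.

*Fan-out regularizer.* Every column of $W_k$ now has $1$-norm at most $A_k$. By induction from (C2),
$$\|z_k(j)\|_{L^2}\le M\kappa^{k-1}A_1\cdots A_{k-1}\|W_k(\cdot,j)\|_1.$$
With (1), this gives $\|\delta_i\|_{L^2}\le\eta P_-A^{1/q}\beta_i$. For the later layers,
$$\|vW_k\|_r\le\|vW_k\|_p\le A_k\|v\|_\infty\le A_k\|v\|_r.$$
Take $\|\cdot\|_*=\|\cdot\|_r$. Since $\|w_i\|_*\le\alpha_i$, the claim follows.

The statement for a single unit is immediate from (3). For general $S$, we use Khintchine's inequality: for $r\ge2$ and real $c_i$,
$$\Big(\mathbb E\Big|\sum_i\varepsilon_ic_i\Big|^r\Big)^{2/r}\le(r-1)\sum_ic_i^2.$$
Applying it in each coordinate, followed by the triangle inequality in weighted $\ell_{r/2}$, gives
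$$\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|_*^2\le\Big(\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|_*^r\Big)^{2/r}\le(r-1)\sum_i\|v_i\|_*^2.$$
Take $v_i=\delta_i(x)w_i$, integrate over $x$, and use (3) and $r-1\le p$. ∎

**Lemma 3.** *If two networks satisfy $E\le B$ and $E\le E'$, then $\Omega-\Omega'\le G\|f'-f\|$.*

*Proof.* If $G\|f'-f\|>B$, use $\Omega\le B$. Otherwise (C3) gives $\Omega-\Omega'\le R(f')-R(f)\le G\|f'-f\|$. ∎

**Proof of theorem 1(b).** Multiply the own fan of unit $i$ by $1-\eta$, with $\eta>0$ small enough that $E$ does not decrease. The penalty falls by $\lambda\eta\alpha_i$. Under either regularizer, $z_{l+1}$ changes by $\delta_iw_i$ with $|\delta_i|\le\eta\kappa|z_l(i)|$.

Lemmas 2 and 3 give $\lambda\eta\alpha_i\le G\eta\Lambda\alpha_i\beta_i$, so $\lambda\le G\Lambda\beta_i$. Take $p$-th powers and sum over $i$. By (1) and (2),
$$d_l\lambda^p\le(G\Lambda)^pA\le(\lambda K)^p.\qquad∎$$

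**Proof of theorem 1(a).** At fixed widths, $E$ is lower semicontinuous by Fatou's lemma. The set $\{E\le B\}$ is bounded and contains the zero weights. So there is a minimizer at these widths.

Repeatedly delete hidden units with a zero fan-in or fan-out. This preserves $f$ and does not increase $\Omega$. The resulting network is proper. It is also optimal for its own widths, since any competitor could be padded with zeros to the original widths without changing $E$. By part (b), its widths are at most $K^p$.

The infimum over all widths therefore equals the infimum over finitely many choices of widths, and it is attained. ∎

**Proof of theorem 1(c).** A global minimum has $E\le B$. By self-similarity, the rescaling in lemma 1 multiplies the contribution $x_l(i)w_i$ of unit $i$ by $a_ib_i$.

*Claim 1: $\alpha_i=\beta_i^p$ for every $i$.*

Rescale unit $i$ alone, with $a_i=1/b$ and $b_i=b$. The output is unchanged, so optimality and lemma 1 give
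$$(1/b-1)\alpha_i+(b^p-1)\beta_i^p/p\ge0\qquad\text{for all }b>0.$$
Equality holds at $b=1$, so the derivative there vanishes. This is the claim.

By (1), the positive numbers $\pi_i=\alpha_i/A$ sum to one. Put $Q=2p^{3/2}K$.

*Claim 2: every set $S$ of units satisfies*
$$\sum_{i\in S}\pi_i\le Q\Big(\sum_{i\in S}\pi_i^{2+2/p}\Big)^{1/2}.$$

Draw independent signs $\varepsilon_i$ for $i\in S$, and set $a_i=(1+\varepsilon_i)^\theta$ and $b_i=a_i^{1/p}$. Leave the other units alone. Then $a_ib_i=1+\varepsilon_i$, so $z_{l+1}$ changes by $\sum_{i\in S}\varepsilon_ix_l(i)w_i$. Lemma 1 and claim 1 give
$$\mathbb E_\varepsilon(\Omega-\Omega')\ge\lambda\Big(1+\frac1p\Big)\big(1-2^{-1/(p+1)}\big)\sum_{i\in S}\alpha_i\ge\frac{\lambda}{2p}\sum_{i\in S}\alpha_i,$$
where we used $1-2^{-s}\ge s/2$ on $[0,1]$.

By global optimality, lemma 3 applies to every outcome of the signs. Averaging, and using lemma 2 with $\eta=1$, we obtain
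$$\frac{\lambda}{2p}\sum_{i\in S}\alpha_i\le G\sqrt p\,\Lambda\Big(\sum_{i\in S}\alpha_i^{2+2/p}\Big)^{1/2}.$$
Substituting $\alpha_i=A\pi_i$ and using (2) proves the claim.

Now order the units so that $\pi_1\ge\pi_2\ge\cdots$. Put $T_k=\sum_{i\ge k}\pi_i$ and $\gamma=p/(p+2)$. Claim 2 with $S=\{k,\dots,d_l\}$ gives
$$T_k^2\le Q^2\pi_k^{1+2/p}T_k,$$
that is, $\pi_k\ge Q^{-2\gamma}T_k^\gamma$. By concavity,
$$T_k^{1-\gamma}-T_{k+1}^{1-\gamma}\ge(1-\gamma)T_k^{-\gamma}\pi_k\ge(1-\gamma)Q^{-2\gamma}.$$
The left sides sum to $1$ over $k=1,\dots,d_l$. Hence $d_l\le Q^{2\gamma}/(1-\gamma)$, which is the stated bound. ∎

### 7.2 Proof of theorem 2

Let $N$ be the number of datapoints.

**Part (a).** Put
$$\omega(t)=\max_{l<L}\ \sup_{0<|s|\le t}\frac{|\sigma_l(s)|^q}{|s|}.$$
By hypothesis, $\sigma_l(0)=0$ for $l<L$, the function $\omega$ is finite, and $\omega(t)\to0$ as $t\to0$.

Allow each hidden layer to have countably many units, subject to $\Omega<\infty$. Let $\alpha_{l,j}$ denote the fan-in norms. Such networks are well defined: if $x_{l-1}\in\ell_q$, then
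$$|z_l(j)|\le\alpha_{l,j}\|x_{l-1}\|_q, \tag{4}$$
so $z_l\in\ell_1$ and $x_l\in\ell_q$. Finite networks are included by padding with zeros.

*Claim 1: $E$ attains its minimum over countable networks.*

Take a minimizing sequence. Its penalties are bounded. In each hidden layer, discard units with zero fan-in, sort the rest by decreasing fan-in norm, and pad with zeros if needed. Then $\alpha_{l,j}\le C/j$ uniformly along the sequence. Pass to a subsequence along which every weight converges. By Fatou's lemma, the penalty of the limit is at most the lower limit of the penalties.

We show by induction that, at each datapoint, $x_l$ converges in $\ell_q$ to the activation of the limit network. Suppose this holds for $x_{l-1}$. Each column of $W_l$ is bounded in $\ell_p$ and converges coordinatewise, hence weakly. So each $z_l(j)$ and each $x_l(j)$ converges to the correct value. For a hidden layer, (4) also gives
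$$\sum_{j>n}|x_l(j)|^q\le C'\omega(C'/n)$$
uniformly along the sequence. The right side tends to zero, which completes the induction. The outputs therefore converge, and lower semicontinuity of $e$ proves the claim.

*Claim 2: the minimizer has only finitely many units with nonzero fan-in.*

Discard the other units, and suppose $l$ is the last infinite layer. Let $X_i\in\mathbb R^N$ list the activations of its unit $i$ on the data, and let $w_i$ be the fan-out. Since $\alpha_{l,i}\to0$, (4) gives $\|X_i\|_2^q=o(\alpha_{l,i})$.

Choose a finite set $J$ such that $(X_k)_{k\in J}$ is a basis for the span of all the $X_i$. For $i\notin J$, write $X_i=\sum_{k\in J}v_kX_k$. Then $|v_k|\le C_1\|X_i\|_2$. Here and below, the constants do not depend on $i$.

Delete unit $i$ and add $v_kw_i$ to $w_k$ for each $k\in J$. The outputs on the data are unchanged. All weights and coefficients involved are bounded, so the $p$-th power of the norm of column $j$ of $W_{l+1}$ increases by at most
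$$C_2\|X_i\|_2|w_i(j)|-|w_i(j)|^p\le C_3\|X_i\|_2^q,$$
by Young's inequality. Zero columns stay zero. There are finitely many other columns, and each has a fixed positive norm. Hence $A_{l+1}$ increases by at most $C_4\|X_i\|_2^q=o(\alpha_{l,i})$, while $A_l$ decreases by $\alpha_{l,i}$. For large $i$ this contradicts minimality. ∎

**Part (b).** Take the single datapoint $x=y=1$ and the squared error. Let $\sigma_1(s)=|s|^{1/q}/(1+|s|)$, and let the other $\sigma_l$ be the identity. For small $\lambda$ the infimum of $E$ is below $1$, so a minimizer would have $f(1)\ne0$. It would then contain a first-layer unit with fan-in $a\ne0$ and fan-out $w\ne0$.

Replace this unit by two units, each with fan-in $a/2$ and fan-out $\tau w$, where
$$\tau=\frac{\sigma_1(a)}{2\sigma_1(a/2)}<2^{-1/p}.$$
This preserves $f(1)$ and $A_1$. It strictly decreases $A_2$, since $2\tau^p<1$. So no minimizer exists. ∎

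**Part (c).** Take any network and treat the layers in the order $l=L-1,\dots,1$. First delete units with zero fan-out. If $d_l>Nd_{l+1}$, the $N\times d_{l+1}$ matrices $X_iw_i$ satisfy a nontrivial relation $\sum_ic_iX_iw_i=0$. Choose its sign so that $\sum_ic_i\|w_i\|_p\le0$. Then some $c_i$ is negative.

Replace each $w_i$ by $(1+tc_i)w_i$, increasing $t$ from zero until one of them vanishes, and delete that unit. This does not increase $E$. By repetition we reach $d_l\le N^{L-l}d_L$ for all $l$. At each of these finitely many choices of widths, $E$ is lower semicontinuous and coercive, so it attains its minimum. ∎

### 7.3 Proof of theorem 3

We use two preliminary facts. First, multiplying the matrices of a ReLU network by positive numbers with product one preserves its output. We can therefore equalize the $A_l$ and achieve
$$\Omega=L\lambda(A_1\cdots A_L)^{1/L}. \tag{5}$$

Second, let $m$ be a power of two. Put $U=I_m$ if $p\le2$. If $p>2$, put $U=m^{-1/p}H$, where $H$ is the symmetric Sylvester–Hadamard matrix. In both cases $U$ is symmetric, its rows and columns have unit $p$-norm, and
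$$\|U^{-1}w\|_2\le\|w\|_r\le\|w\|_p. \tag{6}$$
For $p>2$ this follows from $\|U^{-1}w\|_2=m^{1/p-1/2}\|w\|_2$.

**Part (a).** Let $m\ge2$ be the largest power of two with $2L\lambda m^{(p+2)/(2pL)}\le1/10$. For $\xi\in\mathbb R^m$, use the input $x=\xi U^{-1}$ and the label
$$F(\xi)=m^{-1/2}\sum_{j=1}^m(-1)^j|\xi_j|.$$

*Claim 1: some network computes $F$ exactly with $\Omega\le1/10$.*

Take $W_1=[U,-U]$, so $A_1=2m$. If $L=2$, the output weights are $\pm m^{-1/2}$, and $A_2\le2m^{1/p-1/2}$.

If $L>2$, use two second-layer units for the even and odd parts of the sum, taken with positive signs. Then $A_2=2m^{1/p-1/2}$. Pass these two non-negative values through the remaining layers and subtract them at the output, with $A_l\le2$ for $l\ge3$.

In both cases $\prod_lA_l\le2^Lm^{1/2+1/p}$, and (5) proves the claim.

*Claim 2: for standard Gaussian $\xi$, every network has $R(f)\ge v(1-d_1/m)$, where $v=1-2/\pi$.*

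The label has mean zero and variance $v$. The network depends only on $\xi P$, where $P$ is the orthogonal projector onto the column space of $U^{-1}W_1$. Its rank is at most $d_1$.

Let $\xi'=\xi P+\zeta(I-P)$, with $\zeta$ an independent copy of $\xi$. Then $\xi_i$ and $\xi_j'$ are standard Gaussians with correlation $P_{ij}$. Expand $|s|-\sqrt{2/\pi}$ in orthonormal Hermite polynomials, with coefficients $c_k$. We have $c_0=c_1=0$ and $\sum_kc_k^2=v$, so
$$\big|\operatorname{Cov}(|\xi_i|,|\xi_j'|)\big|=\Big|\sum_{k\ge2}c_k^2P_{ij}^k\Big|\le vP_{ij}^2.$$
Given $\xi P$, the vectors $\xi$ and $\xi'$ are independent and identically distributed. Hence
$$\mathbb E\big(\mathbb E[F\mid\xi P]\big)^2=\mathbb E\,F(\xi)F(\xi')\le\frac vm\sum_{i,j}P_{ij}^2\le\frac{vd_1}{m}.$$
The conditional expectation is the best predictor of $F$ from $\xi P$, which proves the claim.

It remains to make the dataset finite. Divide the line into $2^n$ intervals of equal Gaussian probability. Replace each $\xi_j$ by its conditional mean $\hat\xi_j$ on its interval, and use the data $(\hat\xi U^{-1},F(\hat\xi))$. This is a uniform distribution on finitely many points. The $\hat\xi_j$ are independent and identically distributed, with mean zero and variance at most one. So $B=1$ is admissible, and $M=1$ is admissible by (6).

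The function $F$ is $1$-Lipschitz in the Euclidean norm. By (6), every network with $\Omega\le1/10$ is Lipschitz in $\xi$ with constant at most $\prod_lA_l\le\lambda^{-L}$, whatever its widths. By martingale convergence, we can choose $n$ such that
$$(1+\lambda^{-L})\big(\mathbb E\|\xi-\hat\xi\|_2^2\big)^{1/2}\le1/10.$$
On the finite dataset, every network with $\Omega\le1/10$ and $d_1\le m/2$ then has
$$R(f)\ge\big(\sqrt{v/2}-1/10\big)^2>1/10.$$
By claim 1, a global minimum has $E\le1/10$. It therefore has $d_1>m/2$. ∎

**Part (b).** Let $m=2^n$ and $x=(s,1)$, with $s$ uniform on $\{0,1\}^n$. Let $\chi(s)\in\{\pm1\}^m$ list the parities $(-1)^{\sum_{i\in S}s_i}$ for all $S\subseteq\{1,\dots,n\}$. Set
$$y=m^{-1/2}\chi(s)U,\qquad e(u,y)=\|(u-y)U^{-1}\|_2^2.$$
We may take $M=B=1$. By (6), $\sqrt{R(f+h)}\le\sqrt{R(f)}+\|h\|$, so we may take $G=3$.

For $t\in\{0,\dots,n\}$, piecewise linear interpolation gives
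$$(-1)^t=\sum_{k=-1}^{n-1}c_k(t-k)_+,$$
with coefficients $1,-3,4,-4,\dots$. Pass $x$ unchanged through the first $L-2$ layers, each with $A_l=n+1$. In layer $L-1$, use the $(n+1)m$ units $(\sum_{i\in S}s_i-k)_+$. Give unit $(S,k)$ the fan-out $m^{-1/2}c_kU(S,\cdot)$. This network fits the data exactly, and
$$A_{L-1}\le(n+1)^3m^{1/p},\qquad A_L\le4(n+1)m^{1/2}.$$
Choose the largest $n$ with
$$L\lambda\big(4(n+1)^{L+2}m^{1/2+1/p}\big)^{1/L}\le1/2.$$
Then $n=O(\log(1/\lambda))$, and $m$ is at least a constant times $\lambda^{-2pL/(p+2)}/\log^{2L+4}(1/\lambda)$. By (5), a global minimum has $E\le1/2$.

The $m$ vectors $yU^{-1}$ form an orthonormal basis. The vectors $f(x)U^{-1}$ lie in a subspace of dimension at most $d_{L-1}$. Hence $R(f)\ge1-d_{L-1}/m$, and a global minimum has $d_{L-1}\ge m/2$. ∎

**Part (c).** Let $m$ be the largest power of two for which $A:=m^{1/(pL)}$ satisfies $L\lambda A\le1/4$. Let $\xi$ be uniform on $\{\pm\frac12,\pm1\}^m$, and set
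$$x=\xi U^{-1},\qquad y=\frac1m\sum_i(\xi_i)_+.$$
With the absolute error, (C1)–(C3) hold with the stated constants.

Use $m$ units in the first layer and one in each later layer. Put $W_1=(A/m)U$, let every entry of $W_2$ be $Am^{-1/p}$, and put $W_l=A$ for $l\ge3$. This network is proper, fits the data, and has $E=L\lambda A\le1/4$. We show that it is a local minimum.

For nearby weights $W'$, first-layer unit $i$ is still active exactly when $\xi_i>0$, and all later weights are still positive. So on the data,
$$f'=\sum_{i,k}\mathbf 1_{\{\xi_i>0\}}\,\xi_kC_{ki},\qquad C=U^{-1}W_1'\operatorname{diag}(W_2')\prod_{l\ge3}W_l'.$$
Write $C_{ii}=1/m+\delta_i$. Conditioning on $(|\xi_i|)_i$ and applying Jensen's inequality gives
$$R(f')\ge\nu(\delta):=\tfrac12\mathbb E\Big|\sum_i\delta_i|\xi_i|\Big|\ge\tfrac38\Big|\sum_i\delta_i\Big|.$$
The function $\nu$ is a norm, because the $|\xi_i|$ are independent and nonconstant.

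By (6) and Hölder's inequality with $1/\theta=1+1/p$, we have $(\sum_i|C_{ii}|^\theta)^{1/\theta}\le\prod_lA_l'$. The AM–GM inequality and a Taylor expansion at $\delta=0$ then give
$$\Omega'\ge L\lambda\Big(\sum_i|C_{ii}|^\theta\Big)^{1/(\theta L)}=L\lambda A+\lambda A\sum_i\delta_i+O(\|\delta\|_2^2).$$
Since $\lambda A\le1/8$, it follows that
$$E'-E\ge\tfrac23\nu(\delta)-O(\|\delta\|_2^2).$$
This is non-negative for all $W'$ sufficiently close to $W$. ∎

**Part (d).** Put $A=1/(4L\lambda)$, $m=\lfloor A^{pL}\rfloor$ and $a=A/m$. Use the single datapoint $x=y=1$. Let $\sigma_1(s)=\max(-a,\min(s,a))$, and let the other $\sigma_l$ be the identity.

Take $m$ first-layer units with fan-in $a$ and one unit in each later layer. Let every entry of $W_2$ be $Am^{-1/p}$, and put $W_l=A$ for $l\ge3$. The output is $A^Lm^{-1/p}\ge1$. After scaling down $W_L$, the network fits the datapoint with $E\le1/4$.

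Every global minimum therefore has $f(1)\ge1/2$ and $A_l\le LA$ for all $l$. Since $\|x_1\|_q\le ad_1^{1/q}$ and $A^L\le(2m)^{1/p}$,
$$\frac12\le f(1)\le a\,d_1^{1/q}(LA)^{L-1}\le2L^{L-1}\Big(\frac{d_1}{m}\Big)^{1/q}.$$
As $p>1$, the exponent $q$ is finite, and $d_1\ge(4L^{L-1})^{-q}m$. ∎
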